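# Two Responses per User Suffice for Mixtures of Partial Credit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral algorithm of Nguyen and Zhang (2024) learns a Partial Credit Model (PCM) from two-item contingency tables, without knowing how abilities are distributed. We ask whether the same tables determine a *mixture* of PCMs. For ordinary latent class models they do not, however many items there are. We show that variation in ability changes the answer. For almost all item parameters, the tables of $4C-1$ items determine the item parameters of all $C$ classes, although each class has its own unknown ability distribution. For binary responses, the ambiguity is a continuum below $4C-2$ items and finite at $4C-2$. Given a bounded number of generic anchor items, all other items may be arbitrary, and the mixture can be estimated at the minimax rate from two responses per user. The proof represents each class as a moving configuration of points on a line and separates the classes using zigzag triangulations of a polygon.

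## 1. Introduction

The PCM (Masters, 1982) is a standard item response model for test scores and ratings. A user of ability $\theta$ gives item $i$ a response in $\{0,\dots,K\}$ with probabilities

$$\Pr(X_i=k\mid\theta)=\frac{b_{ik}e^{k\theta}}{Z_i(e^\theta)},\qquad b_{ik}=\exp\Big(-\sum_{s\le k}\beta_i^{(s)}\Big),\qquad Z_i(t)=\sum_{k=0}^K b_{ik}t^k. \tag{1}$$

Nguyen and Zhang (2024) estimate the item parameters from the counts $Y_{ij}^{(k,k')}$ of users who give item $i$ the response $k$ and item $j$ the response $k'$. Their estimator reads only pairs of responses and needs no ability distribution.

They also consider a population made of $C$ hidden classes, each with its own item parameters. Their EM algorithm for this case uses whole response vectors and a Gaussian prior, and comes with no guarantee. This raises a question: *do the pairwise counts already determine the mixture, with no prior on abilities?*

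One would expect not. Even a mixture of finitely many product distributions generally needs three views, and each PCM class is itself a continuous mixture of product distributions.

**Our Contribution.** We answer the question positively for every $C$ and $K$.

- The pair tables of $4C-1$ items generically determine the item parameters of all classes (Theorem 4.1). The true abilities may be Gaussian, and the competing ability distributions are unrestricted.
- For $K=1$, the threshold for finite ambiguity is exactly $4C-2$ items. For each fixed $K$, linearly many items in $C$ are necessary (Theorem 4.2).
- With $m$ items, $n$ users and two responses per user, the squared error can be made $O(m^2/n)$, which is optimal (Theorems 4.3 and 4.4). Only $6CK+2$ items need to be generic.

**Related Works.** Mixed Rasch models and their polytomous versions are due to Rost (1990; 1991), who fits them to complete response patterns. Recent latent class item response models use parametric ability distributions and sparse differences between classes (Wallin & Huang, 2026). The sparse-sampling guarantees of Yang and Ma (2024; 2026) concern a single Rasch class. We know of no earlier identification of a Rasch or PCM mixture from pairs.

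General latent class theory uses three views (Allman et al., 2009). Pairs suffice under separability-type conditions, which require some response probabilities to be near zero (Ibrahim et al., 2019). Zhang et al. (2022) prove generic identifiability for two-component Bradley–Terry mixtures. Such results do not apply here: conditioning on a discordant pair makes the class weights depend on the pair, through the unknown ability distributions. Our threshold is analogous to the Ledermann bound in factor analysis (Bekker & ten Berge, 1997).

We borrow four tools:

- the second-order test for uniqueness (Chiantini & Ciliberto, 2002; Chiantini & Ottaviani, 2012);
- degeneration of components onto disjoint coordinates (Draisma, 2008; see also Cruickshank et al., 2023);
- dihedral coordinates (Brown, 2009);
- a dimension count in the style of Sontag (2002).

The quotients in (2) below also parametrize the slope variety of Martin (2006).

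## 2. Model Description

There are $m\ge2$ items and $C\ge2$ classes. Class $c$ has item parameters $\boldsymbol\beta_c^*\in\mathbb R^{m\times K}$ and a nonzero measure $\mu_c$ on $\mathbb R$, where $\mu_c(S)$ is the probability that a user belongs to class $c$ and has ability in $S$. Users are independent, and their responses are conditionally independent with law (1). The items shown to each user are fixed in advance. The *pair tables* are

$$P_{ij}(k,k')=\Pr(X_i=k,\ X_j=k'),\qquad i\ne j.$$

Translating $\boldsymbol\beta_c^*$ and $\mu_c$ together changes nothing. Our target is therefore the *normalized* parameter $\bar{\boldsymbol\beta}_c^*$, obtained by subtracting $\beta_{c,1}^{*(1)}$ from every entry.

We call $\mu$ *transcendental* if the function

$$g(z)=\int\frac{d\mu(\theta)}{z+e^\theta},\qquad z>0,$$

satisfies no nontrivial polynomial equation $Q(z,g(z))=0$. Every nondegenerate Gaussian is transcendental. Indeed, an algebraic function has a convergent Puiseux expansion at infinity, whereas the expansion of $g$ has coefficients $\pm\int e^{k\theta}d\mu$ and diverges.

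Some such condition is needed. If each $\mu_c$ is a point mass, we have an ordinary latent class model. With weights $w,1-w$ and response probability vectors $q_1,q_2$, its pair tables depend only on $wq_1+(1-w)q_2$ and $\sqrt{w(1-w)}\,(q_1-q_2)$. These do not determine $q_1$ and $q_2$.

Throughout, the true measures $\mu_1,\dots,\mu_C$ are fixed, transcendental and unknown. "Almost every" refers to Lebesgue measure on the unnormalized item parameters.

## 3. Algorithm

Within a class, the law of a response pattern given its total score does not depend on ability. We can therefore replace each $\mu_c$ by finitely many score probabilities. A *candidate* on a set of items consists of:

- normalized item parameters in $[-B,B]$ for each of $C$ classes;
- a joint distribution of the class and the total score.

A candidate determines pair tables. Call the first $r=6CK+2$ items *anchors*, and let $n_0\ge1$ be the smallest number of users who answer a pair containing an anchor.

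**Algorithm 1** (Anchored Pairwise Fitting)

**Input:** the counts $Y_{ij}^{(k,k')}$, the number of classes $C$, and the bound $B$.

1. Form the empirical table of every pair containing an anchor.
2. For each $i>r$, find a candidate on $[r]\cup\{i\}$ that minimizes the largest cell discrepancy from the empirical tables, to within $n_0^{-1/2}$.
3. Relabel the classes of each fit so that its anchor parameters are closest in $\ell_\infty$ to those of the fit for $i=r+1$.

**Output:** $\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_C$, taking the anchors from the first fit and every other item from its own fit.

The tables are linear in the score probabilities and Lipschitz in the item parameters. Step 2 can thus be carried out on a grid of mesh proportional to $n_0^{-1/2}$, with one linear program per grid point. For fixed $C,K,B$, this takes time linear in $m$ and polynomial in $n_0$.

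## 4. Analysis

**Binary Responses.** Take $K=1$ and one class, and put $a_i=e^{\beta_i}$. Let $p_i$ and $q_{ij}$ be the masses that the class gives to $\{X_i=1\}$ and $\{X_i=X_j=1\}$. The functions $\sigma_i=t/(t+a_i)$ satisfy $(a_i-a_j)\sigma_i\sigma_j=a_i\sigma_i-a_j\sigma_j$. Hence, whatever the ability distribution,

$$q_{ij}=\frac{a_ip_i-a_jp_j}{a_i-a_j}. \tag{2}$$

If each point $a_i$ moves with velocity $a_ip_i$, then $q_{ij}$ is the rate of change of $\log(a_i-a_j)$. Add two stationary points, $0$ and $\infty$. The informative part of the pair tables is then the list of logarithmic derivatives of the cross-ratios of $m+2$ points.

A basis of these cross-ratios is indexed by the chords of an $(m+2)$-gon, which fall into $m+2$ parallel families. In a suitable limit, one class occupies exactly four families. So $C$ classes fit when $m+2\ge4C$, and one spare family will give uniqueness.

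**Ordered Responses.** For $K\ge2$, we follow the two phases of Nguyen and Zhang's algorithm. In a limit where the levels are far apart, the cells $(k,k-1)$ form a binary mixture for each $k$. The cells $(k+1,k-1)$ then determine the shifts between levels. These limits serve only to show that certain polynomials are not identically zero. The theorems do not assume widely spaced parameters.

**Theorem 4.1.** *Let $m\ge4C-1$. For almost every $\boldsymbol\beta^*$, the following holds. Any mixture of at most $C$ PCMs, with arbitrary ability measures, that has the true pair tables also has the true normalized item parameters, up to the order of the classes.*

*If $m=4C-2$, then for almost every $\boldsymbol\beta^*$ only finitely many normalized item parameters are compatible with the tables.*

**Theorem 4.2.** *Suppose that $K=1$ and $m\le4C-3$, or that $mK<2C-2$. For almost every $\boldsymbol\beta^*$, a continuum of normalized item parameters is compatible with the pair tables.*

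If abilities are known to be standard Gaussian, as in Nguyen and Zhang's mixture, then for $m\ge 4C-1$ the tables also determine the class weights and the class-wise shifts (Section A.5).

**Error Guarantee.** In applications, many items behave identically in several classes, so they are not generic. The next theorem allows this for every item except the anchors.

**Theorem 4.3.** *For almost every value of the anchor parameters and every $B$, there is a constant $\Gamma$ with the following property. For all $m>r$, and all values of the other item parameters with $\max_c\|\bar{\boldsymbol\beta}_c^*\|_\infty\le B$, the output of Algorithm 1 satisfies, after relabeling,*

$$\mathbb E\sum_c\|\hat{\boldsymbol\beta}_c-\bar{\boldsymbol\beta}_c^*\|_F^2\le\frac{\Gamma m}{n_0}.$$

*Moreover, with probability at least $1-m^{-10}$,*

$$\max_c\|\hat{\boldsymbol\beta}_c-\bar{\boldsymbol\beta}_c^*\|_\infty^2\le\frac{\Gamma\log m}{n_0}.$$

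*The constant $\Gamma$ depends only on $C,K,B$, the anchor parameters and the ability measures.*

Spread $n\ge rm$ users evenly over the pairs containing an anchor. Each user then gives two responses, $n_0\ge\lfloor n/(rm)\rfloor$, and the squared error is $O(m^2/n)$. This rate cannot be improved.

**Theorem 4.4.** *In the setting of Theorem 4.3, let $B\ge1$ and $n\ge m\ge2r$. For every design with two responses per user and every estimator, the expected squared Frobenius error is at least $c_0m^2/n$ for some value of the non-anchor parameters. Here $c_0>0$ is an absolute constant.*

**Top-$L$ Ranking.** Rank the items of class $c$ by $-\sum_k\beta_{c,i}^{*(k)}$, as Nguyen and Zhang do. Suppose that the gap between ranks $L$ and $L+1$ is at least $\Delta$ in every class. If $n_0>4K^2\Gamma\Delta^{-2}\log m$, the entrywise bound recovers all $C$ top-$L$ sets with probability at least $1-m^{-10}$.

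## 5. Conclusion

The pairwise counts behind the spectral algorithm determine mixtures with any number of classes, without a prior on abilities and without classifying any user. We have not decided whether the solution is unique at $m=4C-2$, and we do not claim that $4C-1$ is sharp for $K\ge2$. The constant $\Gamma$ is not explicit, and the exponent in the running time grows with $C$ and $K$. A practical algorithm with the same guarantee remains open.

## A. Proof

Sections A.1 and A.2 reduce identifiability to a rank condition at a single point. Sections A.3 and A.4 verify this condition, and the remaining sections deduce the theorems.

### A.1. Preliminaries

Fix one class. Put $M=mK$, $Z=\prod_iZ_i$ and $y_{ik}=e^{-\beta_i^{(k)}}$, so that $b_{ik}=y_{i1}\cdots y_{ik}$. As in Cressie and Holland (1983), a pattern $x$ with total score $|x|$ has mass

$$h_{|x|}\prod_i b_{i,x_i},\qquad h_s=\int\frac{e^{s\theta}}{Z(e^\theta)}\,d\mu(\theta).$$

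We use this formula for arbitrary complex $h_s$ and nonzero complex $y_{ik}$. Define a linear functional by $\Lambda(t^s/Z)=h_s$ for $0\le s\le M$. The tables of the class are then

$$P_{ij}(k,k')=b_{ik}b_{jk'}\,\Lambda\Big(\frac{t^{k+k'}}{Z_iZ_j}\Big).$$

In particular, (2) remains valid, and for $k,k'\in[K]$,

$$y_{jk'}\,P_{ij}(k,k'-1)=y_{ik}\,P_{ij}(k-1,k'). \tag{3}$$

Let $e(x)$ be the array of pair tables of the point mass at $x$. Let $V$ be the span of these arrays modulo $e(\mathbf 0)$ and $e(K\mathbf 1)$. Every cell other than $(0,0)$ and $(K,K)$ is a linear function on $V$, and

$$\dim V\le\binom m2K^2+M-1. \tag{4}$$

Use translation to set $y_{11}=1$. Let $\mathcal P$ be the irreducible variety of pairs $\xi=(y,h)$ with $h=(h_1,\dots,h_{M-1})$. It has dimension $2M-2$. Define

$$\Phi(\xi)=\sum_{0<|x|<M}h_{|x|}\prod_ib_{i,x_i}\;e(x)\in V,\qquad \Sigma(\xi_1,\dots,\xi_C)=\sum_c\Phi(\xi_c).$$

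The pair tables of a mixture determine its value of $\Sigma$. An absent class corresponds to $h=0$. "General" will mean outside a proper algebraic subset.

**Lemma A.1.** *Given a proper algebraic subset of $\mathcal P^C$, almost every $\boldsymbol\beta^*$ yields a point outside it.*

*Proof.* Each $h_s$ is real analytic in $\boldsymbol\beta^*$, because its integrand stays bounded under small complex perturbations of $b$. It therefore suffices to show that the points obtained for one class are Zariski dense in $\mathcal P$.

Choose item parameters with $Z(t)=\prod_{j=1}^M(1+t/a_j)$, where the $a_j$ are distinct and positive. By partial fractions, $(h_0,\dots,h_{M-1})$ is the image of $(g(a_1),\dots,g(a_M))$ under an invertible matrix that is rational in $a$. The graph of $g$ is Zariski dense in $\mathbb C^2$, so the tuples $(a_j,g(a_j))_j$ are dense in $\mathbb C^{2M}$. The resulting rational map from $\mathbb C^{2M}$ to $\mathcal P$ is dominant, which proves the claim. □

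### A.2. A Uniqueness Criterion

Consider holomorphic maps $\Phi_1,\dots,\Phi_C$ into one vector space, each linear in a block of variables $h$. The *radial* tangent vector is the one that rescales $h$.

Call $(\xi_1,\dots,\xi_C)$ *regular* if the differential of $\sum_c\Phi_c(\xi_c)$ is injective, and write $W$ for its image. Call it *rigid* if, in addition, for tangent vectors $\zeta$ at $\xi_1$,

$$d^2\Phi_1(\xi_1)[\zeta,\zeta']\in W\ \text{ for all }\zeta'\quad\Longrightarrow\quad\zeta\text{ is radial}. \tag{5}$$

Radial vectors always satisfy the left side, so both properties are maximal-rank conditions. They persist under small $C^2$ perturbations of the maps that preserve linearity in $h$, and they are Zariski open on $\mathcal P^C$. They are invariant under coordinate changes that are linear in $h$. Finally, if either holds after all the $\Phi_c$ are composed with one linear map, then it holds for the $\Phi_c$ themselves.

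We use the *trisecant lemma* (Chiantini & Ciliberto, 2002): if an irreducible complex projective variety has codimension at least $C$ in its linear span, then the span of $C$ general points of it contains no other point of it.

**Lemma A.2.** *If $\mathcal P^C$ has a regular point, the fibre of $\Sigma$ through a general point is finite. If it has a rigid point, that fibre consists of the permutations of the point.*

*Proof.* Let $\mathcal Y$ be the closure of the image of $\Sigma$. Regularity gives $\dim\mathcal Y=\dim\mathcal P^C$. So a general fibre is finite and avoids any prescribed proper algebraic subset.

Now suppose that a rigid point exists. Let $\xi,\xi'$ lie over a general, hence smooth, point of $\mathcal Y$. We may assume that both are general, and in particular rigid under every ordering of the classes. Near each of them, $\Sigma$ is a local isomorphism onto $\mathcal Y$.

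For $\lambda$ near $\mathbf 1$, lift $\sum_c\lambda_c\Phi(\xi_c)$ to a point $\xi'(\lambda)$ near $\xi'$. Rescaling the $h$-variables does not change the image of $d\Sigma$, so the tangent space of $\mathcal Y$ along this family is a fixed space $W$. Thus $d\Phi(\xi_c'(\lambda))$ takes values in $W$. Differentiating in $\lambda$ and applying (5) shows that $\xi'_c(\lambda)$ moves radially. Hence each $\Phi(\xi_c)$ lies in the span of the vectors $\Phi(\xi'_{c'})$.

The closure of $\Phi(\mathcal P)$ is a cone. By regularity, its codimension in its span is at least $(C-1)(2M-2)\ge C$. The trisecant lemma makes each $\Phi(\xi_c)$ proportional to some $\Phi(\xi'_{c'})$. Both families are linearly independent and have the same sum, so they agree up to order.

Finally, a general $\Phi(\xi_c)$ determines $y$ through (3). It then determines $h$, since regularity makes the linear map $\Phi(y,\cdot)$ injective. □

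### A.3. Binary Responses

**Proposition A.3.** *For $K=1$, a regular point exists if $m\ge4C-2$, and a rigid point exists if $m\ge4C-1$.*

*Proof.* **Step 1: cross-ratios.** Put $N=m+2$ and $d=m-1$, and assume that the $a_i=1/y_{i1}$ are distinct. The functions $1,\sigma_1,\dots,\sigma_m$ form a basis of the span of the $t^s/Z$. Changing $h_0$ leaves $p$ unchanged, and changing $h_m$ adds a constant to $p$. So $(h_1,\dots,h_{m-1})$ corresponds linearly and bijectively to $p$ modulo constants.

Let $\mathcal M$ be the space of configurations of $N$ distinct points on the projective line, modulo Möbius maps. Give the configuration $(z_1,\dots,z_N)=(0,a_1,\dots,a_m,\infty)$ the velocity $\dot a_i=a_ip_i$. Constants in $p$ correspond to rescalings of the line. This identifies an open subset of $\mathcal P$ with the tangent bundle of $\mathcal M$.

A *chord* is a pair of nonadjacent vertices of the polygon $\mathbb Z/N$. For a chord $E=\{i,j\}$, set

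$$u_E=\frac{(z_i-z_{j+1})(z_{i+1}-z_j)}{(z_i-z_j)(z_{i+1}-z_{j+1})},\qquad \Phi_E=\frac{\dot u_E}{u_E}.$$

By (2), $\Phi_E$ is a fixed linear combination of the $p_i$ and $q_{ij}$. It vanishes on $e(\mathbf 0)$ and $e(\mathbf 1)$, so it is a linear function on $V$. We may therefore work with the map $(\Phi_E)_E$.

We use two facts from Brown (2009, Section 2).

- For every chord $E$, we have $u_E+\prod_{F\text{ crosses }E}u_F=1$.
- For a triangulation $T$, the functions $(u_D)_{D\in T}$ are coordinates on an open subset of $\mathcal M$. They range over a small polydisc about $0$ with the coordinate hyperplanes removed, and every $u_E$ extends holomorphically to that polydisc.

Each $E\notin T$ crosses a nonempty set $I(E)\subseteq T$. Hence $u_E(0)=1$, and $\log u_E=-\prod_{D\in I(E)}u_D\,(1+O(u))$. In the velocity coordinates $v_D=\dot u_D/u_D$, we obtain $\Phi_D=v_D$ for $D\in T$, and

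$$\Phi_E=-\Big(\sum_{D\in I(E)}v_D\Big)\prod_{D\in I(E)}u_D+\text{terms of higher degree in }u. \tag{6}$$

All of these expressions are linear in $v$.

**Step 2: zigzags.** Give the chord $\{i,j\}$ the *label* $i+j \bmod N$. List the vertices as

$$(w_0,\dots,w_{N-1})=(0,1,-1,2,-2,\dots).$$

The chords $D_s=\{w_s,w_{s+1}\}$, $s\in[d]$, form a triangulation. For $b-a\ge3$, the chord $\{w_a,w_b\}$ crosses exactly $D_{a+1},\dots,D_{b-2}$. This gives the following table.

| Chords | Labels | Indices of the crossed $D_s$ |
|---|---|---|
| $D_s$, $s\in[d]$ | $0,\ 1$ | none |
| $F_s=\{w_{s-1},w_{s+2}\}$, $s\in[d]$ | $-1,\ 2$ | $\{s\}$ |
| $G_j=\{-j,\,j+3\}$, $0\le j\le(d-2)/2$ | $3$ | $I_j=\{2j+1,2j+2,2j+3\}\cap[d]$ |

Here $G_j=\{w_{2j},w_{2j+5}\}$, except that for even $d$ the last one is $\{w_{d-2},w_{d+2}\}$. The sets $I_j$ cover $[d]$, each has at least two elements, and consecutive ones overlap.

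For each class $c\ge2$, use the chart of this triangulation rotated by $-2(c-1)$, at the boundary point $u=0$, $v=\mathbf 1$. By (6), the differential there is injective. Its image is spanned by the coordinates of the rotated chords $D_s$ and $F_s$, whose labels lie in $\{-1,0,1,2\}-4(c-1)$.

If $N\ge4C$, these label sets are disjoint from each other and from $\{-1,0,1,2\}$. If $N\ge4C+1$, they also avoid $3$. It therefore remains to treat class 1 alone, in the unrotated chart. We need regularity in the coordinates $D_s,F_s$, and condition (5) once the coordinates $G_j$ are added. Afterwards, the other classes can be moved slightly off the boundary.

**Step 3: the remaining class.** Replace $u$ by $\varepsilon u$, divide each coordinate by its leading power of $\varepsilon$, and let $\varepsilon\to0$. Up to signs, the maps converge with their derivatives to the map with coordinates

$$v_s,\qquad v_su_s,\qquad \Big(\sum_{s\in I_j}v_s\Big)\prod_{s\in I_j}u_s.$$

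At $u=v=\mathbf 1$, the first two groups have invertible differential. This proves regularity.

For $I=I_j$ and $\ell=|I|$, consider the following linear combination of coordinates:

$$\Big(\sum_Iv_s\Big)\prod_Iu_s-\ell\sum_Iv_su_s+(\ell-1)\sum_Iv_s.$$

Its gradient vanishes at $u=v=\mathbf 1$. So any $\zeta=(\dot u,\dot v)$ satisfying the left side of (5) lies in the kernel of its Hessian. With $J$ the all-ones matrix indexed by $I$, this says

$$(J-\ell\,\mathrm{Id})\,\dot u_I=0,\qquad \ell\,(J-\mathrm{Id})\,\dot u_I+(J-\ell\,\mathrm{Id})\,\dot v_I=0.$$

The first equation gives $\dot u_I=\alpha\mathbf 1$. Summing the entries of the second gives $\ell^2(\ell-1)\alpha=0$. Hence $\dot u_I=0$, and $\dot v_I$ is constant. Since the sets $I_j$ overlap and cover $[d]$, the vector $\zeta$ is radial. Both properties persist for small $\varepsilon\ne0$. □

### A.4. Ordered Responses

**Proposition A.4.** *Proposition A.3 holds for every $K$.*

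*Proof.* **Step 1: separating the levels.** For $\varepsilon\ne0$, write

$$y_{ik}=\varepsilon^{k-1}\rho_1\cdots\rho_{k-1}\,y_i^{(k)},\qquad y_1^{(k)}=1.$$

Rescale and rename the $h_s$ so that:

- the pattern $(k-1)\mathbf 1+\mathbf 1_U$ has mass $h^{(k)}_{|U|}\prod_{i\in U}y_i^{(k)}$ for $0<|U|<m$;
- the pattern $k\mathbf 1$ has mass $\eta_k$ for $0<k<K$.

This is a change of coordinates that is linear in $h$. Every other pattern with $0<|x|<M$ has two entries differing by at least two. Moving one unit from the larger entry to the smaller multiplies its mass by a negative power of $\varepsilon$. Repeating this leads to one of the listed patterns, so all other masses are $O(\varepsilon)$.

Keep only the coordinates $P_{ij}(k,k-1)$ and $\varepsilon^{-1}P_{ij}(k+1,k-1)$, and let $\varepsilon\to0$.

For each $k$, the first group tends to the discordant cells of the binary class $(y^{(k)},h^{(k)})$. These cells are $p_i-q_{ij}$, so they determine the binary tables modulo the two constant patterns. We call this group the $k$th *level block*.

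By (3), the second group tends to the $k$th *cross block*

$$\rho_k\,R\circ(\eta_k+S^++S^-),\qquad R_{ij}=y_i^{(k+1)}/y_j^{(k)}\quad(i\ne j). \tag{7}$$

Here $\circ$ is the entrywise product. The entry $S^+_{ij}$ is the mass of the nonconstant binary patterns of level $k+1$ that vanish at $i$ and $j$. The entry $S^-_{ij}$ is the mass of the nonconstant binary patterns of level $k$ that equal one at $i$ and $j$. It suffices to prove the proposition for this limit map.

**Step 2: an independence statement.** Fix $k$, and let $R'$ agree with $R_1$ in row 2 and vanish elsewhere. We claim that, for general level parameters, the matrices

$$R_c,\quad R_c\circ S_c^+,\quad R_c\circ S_c^-\quad(c\in[C]),\qquad R' \tag{8}$$

are linearly independent.

One example suffices. Concentrate $h^{(k+1)}$ on score $1$ and $h^{(k)}$ on score $m-1$, and put $f_i=y_i^{(k+1)}$ and $g_i=1/y_i^{(k)}$. The three matrices of a class then have the same span as

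$$f_ig_j,\qquad f_ig_j(f_i+f_j),\qquad f_ig_j(g_i+g_j).$$

These are polynomials that are homogeneous in $f$ and in $g$, so we may test independence at arbitrary vectors $f,g$.

Since $m\ge4C-2\ge3C$, we can support the classes on disjoint triples of items, with item 2 in the triple of class 1. On each triple, take $f,g$ with nonzero entries and with $\mathbf 1,f,g$ independent. The three matrices of each class are then independent, and each is $R_c$ times a symmetric matrix, entrywise. The matrix $R'$ is not of this form. This proves the claim.

**Step 3: regularity and rigidity.** Take general level parameters, with all $\rho_k=1$ and all $\eta_k=0$. By Proposition A.3, each level block is regular, and is rigid if $m\ge4C-1$.

If the differential of the level blocks kills a tangent vector, its level components vanish. By (7), its image in the $k$th cross block then lies in

$$W_k=\operatorname{span}\{R_c,\ R_c\circ(S_c^++S_c^-):c\in[C]\}.$$

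By (8), this image determines the $\dot\rho_k$ and $\dot\eta_k$ of every class. This proves regularity. It also shows that an element of $W$ with zero level blocks has its $k$th cross block in $W_k$.

Now let $m\ge4C-1$, and let $\zeta$ satisfy the left side of (5). By binary rigidity, its level-$k$ component is $\lambda_k$ times the radial vector of that level. We test $\zeta$ against three choices of $\zeta'$. In each case the second derivative has zero level blocks.

1. Take $\zeta'=\partial/\partial\rho_k$. Then $R_1\circ(\dot\eta_k+\lambda_{k+1}S_1^++\lambda_kS_1^-)\in W_k$, so $\lambda_{k+1}=\lambda_k$. After subtracting a radial vector, we may assume that all $\lambda_k=0$.
2. Take $\zeta'$ to be the radial vector of level $k$. Then $\dot\rho_k\,R_1\circ S_1^-\in W_k$, so $\dot\rho_k=0$.
3. Take $\zeta'=y_2^{(k+1)}\partial/\partial y_2^{(k+1)}$. Then $\dot\eta_kR'\in W_k$, so $\dot\eta_k=0$.

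Hence $\zeta$ is radial. □

### A.5. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Combine Proposition A.4 with Lemmas A.2 and A.1. □

For $m\ge4C-1$, this also determines $h_1,\dots,h_{M-1}$ in each class. Suppose that, after normalization, a class has weight $w$ and ability distribution $\mathcal N(\delta,1)$. Then $\log(h_2/h_1)=\kappa(\delta+2)-\kappa(\delta+1)$, where

$$\kappa(z)=\log\int \frac{e^{z\theta-\theta^2/2}}{Z(e^\theta)}\,d\theta$$

is strictly convex. So $\delta$ is determined, and then so is $w$. This proves the remark after Theorem 4.2.

*Proof of Theorem 4.2.* First let $K=1$ and $N=m+2<4C$. Vary only the first $C'=\min(C,\lfloor N/2\rfloor)$ classes. Since $4C'>N$, inequality (4) gives

$$2C'(m-1)>N(m-1)/2\ge\dim V.$$

Near a general real point, the rank of the differential is constant. The real fibre is therefore a manifold of positive dimension.

The zigzags rotated by $0,\dots,C'-1$ have disjoint labels. By (6) at $u=0$, the map is injective in the $h$-variables of these classes, and this remains true for general $y$. Distinct nearby points of the fibre therefore have distinct item parameters.

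Next let $M<2C-2$. Then (4) gives $C(M-1)>\dim V$, and the same rank argument applies with $h$ held fixed. In both cases, Lemma A.1 shows that almost every $\boldsymbol\beta^*$ is general in the required sense.

It remains to realize nearby points of the fibre by actual mixtures. Small changes to $h_0$ and $h_M$ in one class make the full pair tables agree.

A transcendental measure has infinite support. So $\nu=\mu/Z$ has at least $M+1$ support points in some compact interval, and the Gram matrix of $1,t,\dots,t^M$ on that interval is invertible. Every nearby moment vector is therefore attained by a positive measure $(1+\phi)\nu$, where $\phi$ is a small polynomial in $t=e^\theta$ restricted to the interval. Multiplying by the new $Z$ gives the required ability measure. The total mass is one because the pair tables agree. □

### A.6. Proof of Theorem 4.3

For an item $i$ in one class, define

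$$\nu_{ik}=\Lambda(t^k/Z_i)-\mathbb I\{k=0\}\,\Lambda(1/Z_1),\qquad 0\le k<K.$$

These numbers do not depend on $h_0$ or $h_M$. The *profile* of item $i$ is $\omega_i=(Z_{ci},\nu_{ci})_{c\in[C]}$. It lies in an irreducible variety $\Omega$ of dimension $2CK$.

If $Z_i$ and $Z_j$ are coprime, write $t/(Z_iZ_j)=A/Z_i+A'/Z_j$ with $\deg A,\deg A'<K$. The left side vanishes at $t=0$. Identifying polynomials with their coefficient vectors, we obtain for the mixture

$$P_{ij}(0,1)=\psi(\omega_i,\omega_j):=\sum_cb_{cj1}\big(\langle A_c,\nu_{ci}\rangle+\langle A_c',\nu_{cj}\rangle\big).$$

The rational function $\psi$ is regular wherever the two polynomials are coprime in every class.

**Lemma A.5.** *Let $q=4CK+1$. For general $\alpha_1,\dots,\alpha_q\in\Omega$, the map $\omega\mapsto(\psi(\omega,\alpha_j))_{j\le q}$ is an injective immersion on the set of profiles coprime to all the $\alpha_j$.*

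*Proof.* We first show that the function $\psi(\omega_i,\cdot)$ determines $\omega_i$, and that its derivative determines $\dot\omega_i$.

The coefficient of $\nu_{cj}$ gives $A_c'$. Its value at a root $\tau$ of $Z_{cj}$ is $\tau/Z_{ci}(\tau)$. As $\tau$ varies, this determines $Z_{ci}$, and likewise $\dot Z_{ci}$.

For both claims, it remains to show that $\sum_cb_{cj1}\langle A_c,\dot\nu_c\rangle\equiv0$ forces $\dot\nu=0$. Letting $Z_{c'j}\to1$ for all $c'\ne c$ isolates the term of class $c$. In the algebra $\mathbb C[t]/(Z_{ci})$, the element $t$ is invertible, so $Z_{cj}$ ranges over a dense set. Hence so does $A_c=t/Z_{cj}$, and $\dot\nu_c=0$.

The pairs $\omega\ne\omega'$ form a variety of dimension $4CK$. For each pair, the equation $\psi(\omega,\alpha)=\psi(\omega',\alpha)$ has codimension at least one in $\alpha$. So the tuples $(\alpha_1,\dots,\alpha_q)$ that fail to separate some pair form a constructible set of dimension at most

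$$4CK+q(2CK-1)<q\dim\Omega.$$

The same count for pairs $(\omega,\dot\omega)$ with $\dot\omega\ne0$ gives the immersion property. □

Let $\xi^*\in\mathcal P^C$ be the true parameter of the $r$ anchors. The map from $\mathcal P^C$ to the profiles of anchors $2,\dots,r$ is polynomial, and it is dominant by partial fractions. By Lemma A.1, we may assume the following:

- $\xi^*$ is regular, and its fibre consists of its permutations;
- the classes have distinct normalized anchor parameters;
- the anchor polynomials are pairwise coprime within each class;
- every $q$ of the anchors $2,\dots,r$ satisfy Lemma A.5.

**Lemma A.6.** *There is a constant $\Gamma_0$ with the following property. Take two candidates on $[r]\cup\{i\}$, the first of which restricts to $\xi^*$ on the anchors. If their pair tables differ by at most $\epsilon$ in every cell, then after relabeling their item parameters differ by at most $\Gamma_0\epsilon$.*

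*Proof.* Suppose not. Then there is a sequence of such pairs whose table distance $\epsilon_\ell$ is of smaller order than their parameter distance. The set of candidates is compact, so $\epsilon_\ell\to0$, and we may assume that both sequences converge.

After relabeling, the second limit also restricts to $\xi^*$. A smooth map with injective differential is locally bi-Lipschitz. So the anchor parameters and anchor profiles of the two candidates differ by $O(\epsilon_\ell)$.

Let $\omega,\omega'$ be the two limiting profiles of item $i$. Together they have at most $2CK$ roots, and each root is shared with at most one anchor in its class. Since $r-1-2CK=q$, some $q$ of the anchors $2,\dots,r$ are coprime to both.

Evaluate $\psi$ against the true profiles of these anchors. Its values at the two profiles of item $i$ differ by $O(\epsilon_\ell)$. The injectivity in Lemma A.5 gives $\omega=\omega'$. The immersion property then shows that the two profiles differ by $O(\epsilon_\ell)$, a contradiction. □

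*Proof of Theorem 4.3.* Let $\epsilon_i$ be the largest error of an empirical cell among the pairs in $[r]\cup\{i\}$. The truth is a candidate. So by Lemma A.6, fit $i$ has error at most

$$E_i=\Gamma_0\,(2\epsilon_i+n_0^{-1/2})$$

under some labeling.

Let $\Delta_0>0$ be the least $\ell_\infty$ distance between the normalized anchor parameters of two true classes. If $E_i+E_{r+1}<\Delta_0/2$, Step 3 of the algorithm aligns the labels correctly. Otherwise, the error is at most $2B\le(4B/\Delta_0)(E_i+E_{r+1})$. Thus, under one common labeling, item $i$ always has error $O(E_i+E_{r+1})$, and the anchors have error at most $E_{r+1}$.

Each empirical table averages at least $n_0$ independent users, so $\mathbb E\epsilon_i^2\le\binom{r+1}2/n_0$. Summing over the items gives the first bound. Hoeffding's inequality and a union bound over at most $rm(K+1)^2$ cells give the second. □

### A.7. Proof of Theorem 4.4

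There are $2n$ responses, so at least $m/4$ non-anchor items receive at most $8n/m$ responses each. For each such item, let the first normalized parameter be either $0$ or $\gamma=\frac14\sqrt{m/n}$, with the same value in every class. Set all other non-anchor parameters to zero. Relabeling the classes does not affect these true values.

Reveal the class and ability of every user to the estimator. Changing one of the chosen parameters tilts a response by a statistic with values in $\{0,1\}$, so each response to that item contributes Kullback–Leibler divergence at most $\gamma^2/8$. Neighbouring hypotheses therefore have divergence at most $1/16$. Assouad's lemma bounds the risk below by an absolute constant times $m\gamma^2=m^2/(16n)$. □
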